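# The Exact Broadcast Budget for Approaching Optimal Individual Regret in Anytime Multi-Agent Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents play the same $K$-armed bandit and communicate to share the cost of exploration. Ideally, even the worst agent pays only a $1/M$ fraction of the Lai–Robbins regret. We determine exactly how many broadcasts it takes to approach this ideal. The agents are synchronous, broadcast reliably and do not know the horizon. The arms are unit-variance Gaussian, with ties allowed. We prove that the leading constant of the individual regret can be brought arbitrarily close to optimal on all instances if and only if the agents may send at least
$$1+\min\{\lfloor\log_2K\rfloor,\ \lceil\log_2M\rceil\}$$
broadcasts in total over the infinite run. For each smaller budget $B\ge1$, we determine the excess regret ratio within a factor $B+2$. Our communication policy also runs on top of any anytime single-agent algorithm with logarithmic regret and observed sub-gaussian rewards. It then divides the leading constant by nearly $M$ using at most $1+\lfloor\log_2K\rfloor$ broadcasts. When $K$ is a power of two, this second budget is optimal even for two agents.

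## 1 Introduction

A learner who must do well on every stochastic bandit has to keep testing arms that look bad. On Gaussian arms with gaps $\Delta_k$, this costs regret $\sum_{k:\Delta_k>0}(2/\Delta_k)\log T$ to leading order (Lai & Robbins, 1985). A team of $M$ agents needs to pay this amount only once. If the team splits it evenly, then the *individual regret*, the regret of the worst agent, falls by a factor $M$.

Splitting the cost requires communication. Wang et al. (2023) obtained order-optimal individual regret with $O(KM\log\log T)$ broadcasts. Yang et al. (2023) reduced the count to $O(KM\log(1/\Delta))$, where $\Delta$ is the smallest gap. Wang et al. closed by asking for the Pareto frontier between regret and communication times, including lower bounds. They also designed their policy to run on top of other bandit algorithms, but analyzed it only for UCB. This paper addresses both the frontier and the general reduction.

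**Table 1:** Regret and communication. Gap factors in the regret are omitted. Earlier message counts are as reported by Wang et al. (2023) and Yang et al. (2023).

| | Individual regret | Communication |
|---|---|---|
| DPE2 (Wang et al., 2020a) | $O(K\log T)$ | $O(K^2M^2/\Delta^2)$ |
| UCB-TCOM (Wang et al., 2023) | $O((K/M)\log T)$ | $O(KM\log\log T)$ |
| DoE-bandit (Yang et al., 2023) | $O((K/M)\log T)$ | $O(KM\log(1/\Delta))$ |
| This paper | within $1+\eta$ of the optimal Gaussian constant | $1+\min\{\lfloor\log_2K\rfloor,\lceil\log_2M\rceil\}$, necessary for small $\eta$ |

**Contributions.** In §3 we design QCOM (Quorum COMmunication). Each agent holds a private set of arms that it believes to be best, and stays silent while that set contains a majority of the last set broadcast. Two majorities always intersect, and a lost majority halves the public set. The first fact controls the regret and the second controls the communication.

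In §4 we prove that the budget of QCOM is exactly optimal for anytime protocols on Gaussian arms (Theorem 1). The upper bound is finite-time and holds for sub-gaussian rewards (Theorem 2). The lower bound allows unbounded messages, shared randomness and signaling by timing, and it holds even for group regret (Theorem 3). Theorem 4 gives the asymptotic reduction from an arbitrary single-agent algorithm.

**Related works.** Wang et al. (2020b) prove an $\Omega(M)$ communication lower bound when a server must contact agents separately. Karpov & Zhang (2024) prove finite-horizon tradeoffs when the length of each communication round is fixed at its start. Neither bound applies to broadcasts that any agent may trigger at any time. Barnea et al. (2025) bound individual regret on general graphs. QuACK (Howson et al., 2024) distributes arbitrary single-agent algorithms, but relies on a continuing exchange of rewards.

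We borrow several ideas.

- Independent agents multiply their failure probabilities, as in Hillel et al. (2013) and Féraud et al. (2019).
- Speaking only when a recommendation changes comes from DPE2.
- Silence carries information in synchronous systems (Lamport, 1984), and majority quorums go back to Thomas (1979).
- Our counting arguments parallel the halving algorithm and mistake trees in Littlestone (1988).
- Recommending a randomly chosen past action is from Bubeck et al. (2009).

## 2 Model

**System model.** There are $K\ge2$ arms and $M\ge2$ numbered agents with a common clock. Arm $k$ has 1-sub-gaussian rewards with mean $\mu(k)\in[0,1]$ and gap $\Delta_k=\max_{k'}\mu(k')-\mu(k)$. Several arms may be optimal. In slot $t$, agent $i$ pulls an arm $A_t^{(i)}$, observes an independent reward, and may broadcast an arbitrary message. All agents receive it before slot $t+1$. Protocols are *anytime*, meaning that they do not know $T$. They may use private and shared randomness.

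**Group and individual regret.** Let $N_T^{(i)}(k)$ count the pulls of arm $k$ by agent $i$ up to slot $T$. Define
$$R_T=\mathbb E\sum_i\sum_k\Delta_kN_T^{(i)}(k),\qquad R_T^{\rm ind}=\mathbb E\max_i\sum_k\Delta_kN_T^{(i)}(k).$$
Then $R_T\le MR_T^{\rm ind}$. As in Wang et al. (2023), the worst agent is chosen inside the expectation. We use gaps in place of realized rewards, whose noise alone contributes order $\sqrt T$ to the maximum.

**Communication times.** Let $C_t$ count the broadcasts of all agents up to slot $t$, and let $C=\lim_tC_t$. A protocol has *budget* $B$ if $C\le B$ in every execution.

**The frontier.** Let $\mathcal G$ be the class of unit-variance Gaussian instances with means in $(0,1)$, and put $c(\mu)=\sum_{k:\Delta_k>0}2/\Delta_k$. Define $\rho^*(K,M,B)$ as the infimum of all $\rho$ for which some protocol with budget $B$ satisfies
$$\limsup_{T\to\infty}R_T^{\rm ind}/\log T\le\rho\,c(\mu)\qquad\text{for every }\mu\in\mathcal G.$$
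The Lai–Robbins bound, applied to the whole team, gives $\rho^*\ge1/M$.

## 3 Algorithm Design

QCOM decides when to broadcast. Exploration of discarded arms is delegated to an *audit*. This is a local procedure that examines the agent's current arm $v$ and returns a possibly empty set of *challengers*. We present the policy in §3.1 and two audits in §3.2.

### 3.1 QCOM: A Quorum Communication Policy

#### 3.1.1 Quorum families

The agents share a family $\mathcal U$ of sets of arms, and an agent stays silent while its own set lies in $\mathcal U$. For $1\le s\le K$ and nonempty $V\subseteq[K]$, we use
$$\mathrm{Size}(s)=\{W:|W|\ge s\},$$
$$\mathrm{Maj}(V)=\{W:\ |W\cap V|>|V|/2,\ \text{ or }\ |W\cap V|=|V|/2\text{ and }\min V\in W\}.$$
Both families are closed under supersets. Any two members of $\mathrm{Maj}(V)$ intersect.

QCOM starts either from $\mathrm{Maj}([K])$ with budget $B=1+\lfloor\log_2K\rfloor$, or from $\mathrm{Size}(s)$ with budget $B=1+\lceil\log_2s\rceil$.

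#### 3.1.2 Phases

Phase $j$ has an accuracy $\varepsilon_j$ and an exploitation length $L_j$. Given $\delta\in(0,1)$, set
$$\beta_j=\delta e^{-4j^2},\qquad n_j=\lceil2\varepsilon_j^{-2}\log(4KM/\beta_j)\rceil .$$
Suppose every arm of a set $Y$ has been sampled $n_j$ times. A nonempty $W\subseteq Y$ is *separated* if each empirical mean in $W$ exceeds each empirical mean in $Y\setminus W$ by more than $2\varepsilon_j$. The separated sets are nested and include $Y$, so there is a smallest one.

**Algorithm 1** QCOM (for agent $i$)

```
Initialization: V_i ← [K], v ← 1, U ← the initial quorum family
for phase j = 1, 2, ... do
  Audit:    audit v and obtain challengers F_i
  Refine:   pull each arm of V_i ∪ F_i exactly n_j times
            W_i ← smallest separated subset of V_i ∪ F_i;  v ← min W_i
  Announce: pull v for M slots
            in the i-th of these slots, broadcast W_i if W_i ∉ U
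            whenever any agent broadcasts a set W, set U ← Maj(W)
  Merge:    V_i ← W_i ∪ (all sets broadcast in this phase)
  Exploit:  pull v for L_j slots
At the team's B-th broadcast, switch permanently to a fresh solo algorithm.
```

Every step uses fresh samples. Audit and Refine are padded with pulls of $v$ to their maximal lengths, so phase $j$ has a deterministic length $D_j$. At the start of each phase, $v\in V_i$ and $V_i\in\mathcal U$.

### 3.2 Two Applications of QCOM

**CB-QCOM (confidence-bound audit).** Fix a target speed-up $S\in[M]$, and set
$$\varepsilon_j=e^{-j^2/4},\qquad L_j=\lceil e^{j^2}\rceil,\qquad \ell_j=\frac{2j+4}{S},\qquad \mathrm{CI}_j(n)=\sqrt{\frac{2(\ell_j+\log(2n^2))}{n}} .$$
The audit pulls $v$ exactly $n_j$ times and obtains an empirical mean $\hat x$. It then pulls each $k\ne v$ up to $n_j$ times. It *drops* $k$ as soon as the running mean satisfies $\hat\mu_n(k)+\mathrm{CI}_j(n)<\hat x$. Arm $k$ is a challenger if it is never dropped and $\hat\mu_{n_j}(k)>\hat x+2\varepsilon_j$.

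CB-QCOM starts from $\mathrm{Size}(S)$ if $\lceil\log_2S\rceil<\lfloor\log_2K\rfloor$, and from $\mathrm{Maj}([K])$ otherwise. Its solo algorithm is its own version with $M=S=1$. That version starts from $\mathrm{Size}(1)$ and never broadcasts.

**BB-QCOM (black-box audit).** Let $\mathcal B$ be an anytime single-agent algorithm. Set
$$\varepsilon_j=1/j,\qquad\lambda_j=1+\frac{j}{\log^2(j+1)},\qquad L_j=\Big\lceil\prod_{l\le j-2}\lambda_l^M\Big\rceil,\qquad m_j=\lceil\sqrt j\,\rceil .$$
The audit runs a fresh copy of $\mathcal B$ for $j$ slots and selects the arm $k$ played in a uniformly random one of them. It then pulls $k$ and $v$ another $m_j$ times each. Arm $k$ is the sole challenger if its empirical mean exceeds that of $v$ by more than
$$\psi_j=2\sqrt{\log(2Mj^2/\delta)/m_j}.$$
Otherwise there is no challenger. BB-QCOM starts from $\mathrm{Maj}([K])$, and its solo algorithm is $\mathcal B$.

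## 4 Theoretical Results

### 4.1 Result Overview

**Theorem 1 (Exact budget and frontier).** *Let $K,M\ge2$ and $B\ge1$. If $2^B>K$, then $\rho^*(K,M,B)=1/M$. If $2^B\le K$, then*
$$\frac{(2^{1-B}-1/M)_+}{B+2}\ \le\ \rho^*(K,M,B)-\frac1M\ \le\ (2^{1-B}-1/M)_+ .$$
*In particular, $\rho^*(K,M,B)=1/M$ if and only if*
$$B\ \ge\ B^*:=1+\min\{\lfloor\log_2K\rfloor,\lceil\log_2M\rceil\}.$$

For example, with 20 arms and 25 agents, five broadcasts suffice and four do not. Theorem 1 follows from the next two results.

**Theorem 2 (Upper bound).** *There is an absolute constant $a$ with the following property. Let $S\in[M]$, $\eta\in(0,1)$ and $\delta=\eta/(20M^2)$. CB-QCOM has budget $1+\min\{\lfloor\log_2K\rfloor,\lceil\log_2S\rceil\}$. On every 1-sub-gaussian instance, for every $T\ge1$ and every suboptimal arm $k$,*
$$\mathbb E\max_iN_T^{(i)}(k)\le(1+\eta)\frac{2\log T}{S\Delta_k^2}+\Big(\frac{2KM}{\eta\Delta_k}\Big)^{a}.\tag{1}$$

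**Theorem 3 (Lower bound).** *Let $\eta\ge0$. Suppose an anytime protocol satisfies $\limsup_TR_T/\log T\le(1+\eta)c(\mu)$ for every $\mu\in\mathcal G$.*

*(i) If it has budget $B\ge1$, where $2^B\le K$ and $2^{B-1}<M$, then $\eta\ge(M2^{1-B}-1)/(B+2)$.*

*(ii) With or without a budget, $\sup_{\mu\in\mathcal G}\mathbb E_\mu C\ge(1-\eta M)(B^*-1)/2$.*

*Proof of Theorem 1.* Apply Theorem 2 with $S=M$ if $2^B>K$, and with $S=\min\{M,2^{B-1}\}$ otherwise. Multiply (1) by $\Delta_k$, sum over $k$, and let $T\to\infty$ and then $\eta\to0$. This gives the upper bounds. For the lower bound, a protocol with individual ratio $\rho$ meets the hypothesis of Theorem 3 with $1+\eta=M\rho$. Apply part (i) if $2^{B-1}<M$, and use $\rho^*\ge1/M$ otherwise. ∎

In the last theorem, a pull may reveal any observation, drawn independently from an arm-dependent distribution. We require only that the observation include the 1-sub-gaussian reward.

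**Theorem 4 (Any base algorithm).** *Let $\mathcal B$ be an anytime single-agent algorithm. On a given instance, write $r(T)$ for its expected regret and $c_{\mathcal B}=\limsup_Tr(T)/\log T$.*

*(i) Let $\eta\in(0,1)$ and $\delta=\eta/(2M^2)$. BB-QCOM has budget $1+\lfloor\log_2K\rfloor$. On every instance with $c_{\mathcal B}<\infty$,*
$$\limsup_{T\to\infty}R_T^{\rm ind}/\log T\le(1+\eta)\,c_{\mathcal B}/M .$$

*(ii) If $K$ is a power of two and $\eta\le(M-1)/(2K)$, there is a $\mathcal B$ for which no anytime protocol with a smaller budget has this guarantee.*

Theorems 2–4 are proved in Appendix A.

### 4.2 Discussions

**(a) Fairness costs no extra broadcasts.** Theorem 3 concerns group regret, while Theorem 2 controls the worst agent. The threshold $B^*$ is therefore the same for both objectives. If communication is counted in expectation, Theorem 3(ii) shows that its order is still $\log\min\{K,M\}$ for $\eta\le1/(2M)$.

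**(b) The role of ties.** Wang et al. (2023) assume a unique optimal arm. Theorem 3 persists under that assumption for guarantees of the usual per-arm form. Suppose that, for some continuous $g$ on $(0,1]$,
$$\mathbb E\sum_iN_T^{(i)}(k)\le(1+\eta)\,2\Delta_k^{-2}\log T+g(\Delta_k)$$
holds for all $T$, all suboptimal $k$, and all $\mu\in\mathcal G$ with a unique optimum. For fixed $T$, both sides are continuous in $\mu$. The bound thus extends to all of $\mathcal G$, and Theorem 3 applies. Since (1) with $S=M$ implies a bound of this form, $B^*$ is again the exact threshold. Theorem 3 does not apply if ties are excluded and the additive term may also depend arbitrarily on the whole instance.

**(c) Other algorithms and problems.** Theorem 4 covers Thompson sampling. It attains the Lai–Robbins constant on Bernoulli arms with a unique optimum (Kaufmann et al., 2012), and BB-QCOM divides this constant by nearly $M$. The theorem also covers linear and combinatorial bandits with finitely many actions. It covers episodic tabular reinforcement learning too, with deterministic policies as arms and returns in $[0,1]$. In each case, any anytime algorithm with logarithmic regret can serve as $\mathcal B$.

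**(d) Limitations.** The additive term in (1) is a polynomial of high degree, so UCB-TCOM and DoE-bandit have better regret bounds at moderate horizons. Theorem 4 is asymptotic only. Each QCOM message is a set of arms and takes $K$ bits. The policy relies on a common clock and on agents that do not fail.

## 5 Conclusion

For anytime protocols on Gaussian arms with ties allowed, approaching the optimal individual regret constant takes a budget of exactly $1+\min\{\lfloor\log_2K\rfloor,\lceil\log_2M\rceil\}$ broadcasts. Closing the factor $B+2$ below this threshold remains open, as does the exact constant for expected communication.

## A Proofs in Analysis (Section 4)

### A.1 Preliminaries

We analyze the *uncapped* process, which ignores the last line of Algorithm 1. The real process agrees with it until the $B$-th broadcast. The switch therefore adds at most
$$\mathbb P(\text{switch})\cdot M\cdot(\text{expected cost of the solo algorithm over }T\text{ slots})\tag{2}$$
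to the expected cost of the worst agent.

The mean of $n$ rewards deviates by at least $x$ in a given direction with probability at most $e^{-nx^2/2}$. For each phase, agent and arm, draw in advance two blocks of $n_j$ rewards, one for Refine and one for the confidence-bound audit. Phase $j$ is *accurate* if all $2KM$ block means are within $\varepsilon_j$ of their expectations. This fails with probability at most $\beta_j$, and $\sum_j\beta_j\le\delta$.

A *top set* is a nonempty set whose arms all have strictly larger means than the arms outside it. Top sets form a chain under inclusion.

**Lemma 1 (Halving).** *Suppose every phase is accurate and every challenger has a larger mean than the audited arm. Then there are at most $B-1$ broadcasts.*

*Proof.* We first show by induction that every $V_i$ and $W_i$ is a top set. If $V_i$ is a top set, then $F_i\subseteq V_i$, because challengers are better than $v\in V_i$. By accuracy, a separated subset of $V_i$ is a top set. A union of top sets is also a top set.

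Suppose $W$ is broadcast while $\mathcal U=\mathrm{Maj}(V)$. Then $W\not\supseteq V$, so $W\subset V$ by the chain property. Since $W\notin\mathrm{Maj}(V)$, we get $|W|\le|V|/2$.

Starting from $\mathrm{Maj}([K])$, the $m$-th broadcast thus requires $2^m\le K$. Starting from $\mathrm{Size}(s)$, it requires $2^{m-1}\le s-1$, that is, $m\le\lceil\log_2s\rceil$. ∎

For the next two lemmas, fix a top set $O\ne[K]$ whose means exceed all other means by at least $\gamma>0$. Fix $j_0\ge1$ such that $\varepsilon_j<\gamma/4$ for all $j>j_0$. In an accurate phase $j>j_0$,
$$(V_i\cup F_i)\cap O\ne\emptyset\quad\Longrightarrow\quad W_i\subseteq O,\tag{3}$$
because that intersection is then separated.

Call agent $i$ *lost* if $V_i\cap O=\emptyset$, and let $Z_j$ count the lost agents after phase $j$. An audit *misses* if the agent's own blocks are accurate and $F_i\cap O=\emptyset$. Let $q_j\le1$ bound the probability of a miss in phase $j$ from any $v\notin O$.

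**Lemma 2 (Recovery).** *Put $\kappa_j=q_j$ if the initial family is $\mathrm{Size}(s)$ and $|O|\ge s$. Put $\kappa_j=q_j^M$ otherwise. Then for $j>j_0$,*
$$\mathbb EZ_j\le\kappa_j\,\mathbb EZ_{j-1}+M\beta_j .$$

*Proof.* An inaccurate phase contributes at most $M\beta_j$. Condition on the history before phase $j$, and let $\mathcal U$ be the family at its start. Misses are conditionally independent across agents. On an accurate phase, (3) gives $W_i\subseteq O$ unless agent $i$ is lost and its audit misses. There are three cases.

*Case 1: $O\in\mathcal U=\mathrm{Maj}(V)$.* Each $V_i$ lies in $\mathcal U$ and hence meets $O$. Nobody is lost, and $Z_j=0$.

*Case 2: $O\notin\mathcal U$.* Suppose $W_i\subseteq O$ for some $i$. If no set meeting $O$ is broadcast before the turn of agent $i$, the family at that turn is either $\mathcal U$ or $\mathrm{Maj}(W)$ with $W\cap O=\emptyset$. Neither contains a subset of $O$, so agent $i$ broadcasts. In any event a set meeting $O$ is broadcast, and Merge gives $Z_j=0$. Thus $Z_j>0$ requires that all $M$ agents be lost and all $M$ audits miss. This contributes at most $q_j^MZ_{j-1}$.

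*Case 3: $O\in\mathcal U=\mathrm{Size}(s)$.* An agent ends the phase lost only if it began lost and its audit missed. This contributes at most $q_jZ_{j-1}$. The case arises only when the initial family is $\mathrm{Size}(s)$ and $|O|\ge s$. ∎

Let $w:[K]\to[0,1]$ be a cost that vanishes on $O$. Call a phase $j\ge j_0+2$ *regular* if $Z_{j-2}=0$ and phases $j-1$ and $j$ are accurate. In a regular phase, let $X_{ij}$ be the cost of agent $i$'s audit plus the cost of its Refine pulls of challengers. In all other phases let $X_{ij}=0$.

**Lemma 3 (Cost).** *If $J$ phases have begun by slot $T$, then*
$$\mathbb E\max_i\sum_{t\le T}w(A_t^{(i)})\le\mathbb E\max_i\sum_{j\le J}X_{ij}+\Gamma,$$
*where*
$$\Gamma=\sum_{j\le j_0+1}D_j+\sum_{j\ge j_0+2}D_j(\mathbb EZ_{j-2}+\beta_{j-1}+\beta_j).$$

*Proof.* Let phase $j$ be regular. By (3), all sets $W_i$ of phase $j-1$ lie in $O$, so all sets $V_i$ lie in $O$ at the start of phase $j$. By (3) again, so do the new sets $W_i$. The cost of agent $i$ in this phase is therefore $X_{ij}$. Any other phase costs at most $D_j$. Finally, $\mathbb P(Z_{j-2}>0)\le\mathbb EZ_{j-2}$. ∎

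### A.2 Proof of the Upper Bound (Theorem 2)

The budget holds by construction. Fix a suboptimal arm $k$ and write $\Delta=\Delta_k$, $\alpha=\eta/20$ and $\gamma=\alpha\Delta/K$. Below, "poly" denotes a quantity bounded by an absolute power of $2KM/(\eta\Delta)$.

There are at most $K-1$ positive gaps, so one of the intervals $((m-1)\gamma,m\gamma]$, $m\in[K]$, contains none. For such an $m$, let $O$ consist of the arms with gap at most $(m-1)\gamma$. This is a top set with margin at least $\gamma$. Its arms have gap at most $\alpha\Delta$, and $k\notin O$. Take $w$ to be the indicator of $k$, and $j_0=\lceil2\sqrt{\log(4/\gamma)}\rceil$.

**Step 1: misses.** Let $j>j_0$ and $v\notin O$, and suppose the agent's blocks are accurate. Each $k'\in O$ has $\mu(k')>\hat x$, and it becomes a challenger unless it is dropped. Being dropped requires $\hat\mu_n(k')<\mu(k')-\mathrm{CI}_j(n)$ for some $n$. The unconditional probability of this event is at most
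$$\sum_{n\ge1}\frac{e^{-\ell_j}}{2n^2}\le e^{-\ell_j}.$$
These events are independent across $k'$, so we may take $q_j=e^{-|O|\ell_j}$. Since $S\le M$, both cases of Lemma 2 give $\kappa_j\le e^{-S\ell_j}=e^{-2j-4}$.

**Step 2: the term $\Gamma$.** Put $y_j=e^{(j+2)^2}\mathbb EZ_j$. Lemma 2 gives
$$y_j\le e^{-1}y_{j-1}+Me^{(j+2)^2-4j^2}\qquad(j>j_0).$$
Hence $\sum_{j\ge j_0}y_j=O(Me^{(j_0+2)^2})$. This is poly, because $(j_0+2)^2\le8\log(4/\gamma)+18$. Also $D_j=2Kn_j+M+L_j\le\mathrm{poly}\cdot e^{j^2}$. It follows that $\Gamma\le\mathrm{poly}$.

**Step 3: audits in regular phases.** In a regular phase $v\in O$ and $\varepsilon_j\le\alpha\Delta$, so $\hat x\ge\mu(k)+(1-2\alpha)\Delta$. By accuracy, $k$ is not a challenger. Extend the audit block of $k$ to an infinite i.i.d. sequence. Then $X_{ij}\le\tau_{ij}$, where $\tau_{ij}$ is the first $n$ with
$$\hat\mu_n(k)+\mathrm{CI}_j(n)<\mu(k)+(1-2\alpha)\Delta .$$

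Put $z=(1-3\alpha)^2\Delta^2/2$. We have $\log(2n^2)\le3\sqrt n\le\alpha zn+9/(4\alpha z)$. Therefore $\mathrm{CI}_j(n)<(1-3\alpha)\Delta$ for all $n\ge n_j^*$, where
$$n_j^*=1+\Big\lfloor\frac{\ell_j+9/(4\alpha z)}{(1-\alpha)z}\Big\rfloor\le(1+11\alpha)\frac{2\ell_j}{\Delta^2}+\mathrm{poly}.$$
For these $n$, $\mathbb P(\tau_{ij}>n)\le e^{-n\alpha^2\Delta^2/2}$. So $\mathbb E(\tau_{ij}-n_j^*)_+\le2/(\alpha\Delta)^2$, and
$$\mathbb E\max_i\sum_{j\le J}X_{ij}\le\sum_{j\le J}n_j^*+\frac{2MJ}{\alpha^2\Delta^2}.$$

Now $\sum_{j\le J}\ell_j=(J^2+5J)/S$ and $J\le1+\sqrt{\log T}$. By Lemma 3, the uncapped process satisfies
$$\mathbb E\max_iN_T^{(i)}(k)\le(1+11\alpha)\frac{2\log T}{S\Delta^2}+\mathrm{poly}\cdot(1+\sqrt{\log T})\le(1+12\alpha)\frac{2\log T}{S\Delta^2}+\mathrm{poly},\tag{4}$$
where the last step is the AM–GM inequality.

**Step 4: the switch.** In an accurate phase, every challenger is better than $v$. By Lemma 1, the switch has probability at most $\delta=\alpha/M^2$. Steps 1–3 also apply with $M=S=1$. So the solo algorithm pulls $k$ at most $4\Delta^{-2}\log T+\mathrm{poly}$ times in expectation. Adding (2) to (4) gives the factor $1+14\alpha\le1+\eta$. ∎

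### A.3 Proof of the Lower Bound (Theorem 3)

Let $\mathcal F_t$ be generated by all random seeds and all rewards up to slot $t$. Let $\Sigma_t$ be the event that nobody broadcasts after slot $t$. For a set $H$, write $N_T^{(i)}(H)=\sum_{k\in H}N_T^{(i)}(k)$.

Part (a) of the next lemma is the Lai–Robbins argument. Part (b) says that if permanent silence is possible under an alternative instance, then each silent agent must rule out that alternative alone.

**Lemma 4 (Cost of ambiguous silence).** *Let $\mu$ and $\mu'=\mu+h\mathbf 1_H$ be unit-variance Gaussian instances with laws $\mathbb P$ and $\mathbb P'$, where $h>0$. Suppose that all optimal arms of $\mu'$ lie in $H$, and that $R_T=O(\log T)$ under $\mu'$. Fix $\zeta\in(0,1)$ and put $\nu_T=(1-\zeta)\,2h^{-2}\log T$. Then, as $T\to\infty$:*

*(a) $\mathbb P\big(\sum_iN_T^{(i)}(H)\le\nu_T\big)\to0$.*

*(b) For fixed $t$ and $\phi=\mathbb P'(\Sigma_t\mid\mathcal F_t)$, every agent $i$ satisfies $\mathbb P\big(\phi>0,\ \Sigma_t,\ N_T^{(i)}(H)\le\nu_T\big)\to0$.*

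*Proof.* Consider an observer who sees $\mathcal F_t$ and then samples arms adaptively. Let $E_T$ be an event in its view at slot $T$, on which it has made at most $\nu_T$ further pulls in $H$. We claim that
$$\mathbb P'(E_T)=O(\log T/T)\quad\Longrightarrow\quad\mathbb P(E_T)\to0.\tag{5}$$

The two laws are equivalent on $\mathcal F_t$. The log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ on the observer's view is thus a finite $\mathcal F_t$-measurable term, plus one increment for each further pull in $H$. Under $\mathbb P$, the increments are i.i.d. with mean $h^2/2$. By the strong law, the largest of their first $\lfloor\nu_T\rfloor$ partial sums is $(1-\zeta+o(1))\log T$. Hence
$$\mathbb P(E_T)\le T^{1-\zeta/2}\,\mathbb P'(E_T)+o(1),$$
which proves (5).

For (a), take $t=0$ and let the observer be the whole team. The event in (a) forces regret $\Omega(T)$ under $\mu'$. Its $\mathbb P'$-probability is therefore $O(\log T/T)$, and (5) applies.

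For (b), define the *muted execution*. It agrees with the real one through slot $t$, and no later message is delivered. Given $\mathcal F_t$, the muted agents evolve independently. The two executions agree until the first attempt to broadcast after slot $t$.

Fix $u>0$. Let $E_T$ be the event that $\phi\ge u$, that muted agent $i$ makes no attempt in slots $t+1,\dots,T$, and that it pulls $H$ at most $\nu_T$ times by slot $T$. Let $Q$ be the event that no other muted agent makes an attempt after slot $t$. Since $\Sigma_t\subseteq Q$, conditional independence gives
$$\mathbb P'(E_T\cap Q)=\mathbb E'\big[\mathbf 1_{E_T}\,\mathbb P'(Q\mid\mathcal F_t)\big]\ge u\,\mathbb P'(E_T).$$
On $E_T\cap Q$ the executions agree through slot $T$, so the real agent $i$ has regret $\Omega(T)$ under $\mu'$. Thus $\mathbb P'(E_T)=O(\log T/T)$.

Apply (5) with muted agent $i$ as the observer. The probability in (b) then has limit superior at most $\mathbb P(0<\phi<u)$. Let $u\to0$. ∎

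Now assume the hypothesis of Theorem 3.

**Lemma 5 (Splitting a tie).** *Let $\mu\in\mathcal G$ have exactly $2b$ optimal arms, where $b<M$, and let $H$ consist of $b$ of them. Put*
$$\mu^-=\mu-\Delta\mathbf 1_H,\qquad\mu^+=\mu+\Delta^2\mathbf 1_H,$$
*with laws $\mathbb P^-$ and $\mathbb P^+$. For fixed $t$ and $G\in\mathcal F_t$, as $\Delta\downarrow0$,*
$$\mathbb P^-(G\setminus\Sigma_t)+\mathbb P^+(G\setminus\Sigma_t)\ge\mathbb P_\mu(G)-\frac{\eta b}{M-b}-o(1).\tag{6}$$

*Proof.* For small $\Delta$, both instances lie in $\mathcal G$ and have exactly $b$ optimal arms. Put $h=\Delta+\Delta^2$, $\phi=\mathbb P^+(\Sigma_t\mid\mathcal F_t)$ and $x=\mathbb P^-(\phi>0,\Sigma_t)$.

We apply Lemma 4 at $\mu^-$, ignoring events whose probability vanishes as $T\to\infty$. Part (a), applied to each singleton in $H$, shows that the team pulls $H$ more than $b\nu_T$ times. Part (b), applied to $H$, shows that it does so more than $M\nu_T$ times on $\{\phi>0\}\cap\Sigma_t$. Each such pull costs $\Delta$. Letting $\zeta\to0$, we obtain under $\mu^-$
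$$\frac{2\Delta}{h^2}\big(b+(M-b)x\big)\le\liminf_T\frac{R_T}{\log T}\le(1+\eta)\Big(\frac{2b}{\Delta}+c(\mu)\Big).$$
Hence $x\le\eta b/(M-b)+o(1)$ as $\Delta\downarrow0$.

On $\mathcal F_t$, both $\mathbb P^-$ and $\mathbb P^+$ converge to $\mathbb P_\mu$ in total variation. Therefore
$$\mathbb P^+(G\cap\Sigma_t)\le\mathbb P^+(G,\phi>0)\le\mathbb P^-(G,\phi>0)+o(1)\le x+\mathbb P^-(G\setminus\Sigma_t)+o(1).$$
Subtracting from $\mathbb P^+(G)=\mathbb P_\mu(G)+o(1)$ gives (6). ∎

*Proof of Theorem 3(i).* For $0\le m\le B$, let $p_m$ be the supremum of $\mathbb P_\mu(C\ge m)$ over all $\mu\in\mathcal G$ with exactly $2^{B-m}$ optimal arms. Such instances exist because $2^B\le K$, and $p_0=1$.

For $m<B$, apply Lemma 5 with $b=2^{B-m-1}$ and $G=\{C_t\ge m\}$. We have $G\setminus\Sigma_t\subseteq\{C\ge m+1\}$. Letting $\Delta\to0$ and then $t\to\infty$ gives
$$2p_{m+1}\ge p_m-\frac{\eta\,2^{B-m-1}}{M-2^{B-1}}.$$
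Multiply by $2^m$ and sum over $m<B$:
$$2^Bp_B\ge1-\frac{\eta B2^{B-1}}{M-2^{B-1}}.\tag{7}$$

Next let $\mu$ have a unique optimal arm. For each suboptimal $k$, apply Lemma 4 with $H=\{k\}$ and $h$ slightly larger than $\Delta_k$. On $\{C_t=B\}$ the budget is spent, so $\Sigma_t$ holds and $\phi=1$. Letting $h\downarrow\Delta_k$ and $\zeta\to0$, and summing over $k$, gives
$$\liminf_TR_T/\log T\ge c(\mu)\big(1+(M-1)\mathbb P_\mu(C_t=B)\big).$$
Since $c(\mu)>0$, letting $t\to\infty$ yields
$$p_B\le\frac{\eta}{M-1}.\tag{8}$$
As $M-1\ge M-2^{B-1}$, (7) and (8) imply $\eta(B+2)2^{B-1}\ge M-2^{B-1}$. ∎

*Proof of Theorem 3(ii).* Put $d=B^*-1$, so that $2^d\le K$ and $2^{d-1}<M$. Let $e_m$ be the supremum of $\mathbb E_\mu C$ over instances with exactly $2^{d-m}$ optimal arms.

We have $C\ge C_t+\mathbf 1_{\Sigma_t^c}$. Since $C_t\le Mt$, we also have $\mathbb E^\pm C_t\to\mathbb E_\mu C_t$ as $\Delta\to0$. Apply Lemma 5 with $G$ the whole space, use $b/(M-b)\le M$, and let $t\to\infty$. This gives $2e_{m+1}\ge2e_m+1-\eta M$. Iterate $d$ times from $e_0\ge0$. ∎

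### A.4 Proof of the General Reduction (Theorem 4)

*Proof of (i).* Assume some arm is suboptimal, since otherwise there is no regret. Let $O$ be the set of optimal arms, $\gamma$ the smallest positive gap, and $w(k)=\Delta_k$. Implicit constants may depend on everything except $j$, $J$ and $T$.

*The switch.* A difference of two independent means of $m_j$ rewards deviates by at least $x$ in a given direction with probability at most $e^{-m_jx^2/4}$. So an audit returns an arm no better than $v$ with probability at most $\delta/(2Mj^2)$. By Lemma 1, the switch has probability at most $2\delta$. By (2), it adds at most $\eta\,r(T)/M$ to the regret.

*The term $\Gamma$.* The selected arm has expected gap $r(j)/j$. For large $j$ we have $\psi_j<\gamma/2$, so we may take
$$q_j=\frac{r(j)}{j\gamma}+e^{-m_j\gamma^2/16}=O\Big(\frac{\log j}{j}\Big).$$
In particular $q_j\lambda_j\to0$. Put $y_j=\mathbb EZ_j\prod_{l\le j}\lambda_l^M$. Lemma 2 gives, for large $j$,
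$$y_j\le\tfrac12y_{j-1}+e^{-4j^2+O(j\log j)},$$
so $\sum_jy_j<\infty$. Since $n_j=O(j^4)$, we have $D_j=O(L_j)$. Hence $\Gamma<\infty$.

*The audits.* Let $U_{ij}\in[0,j]$ be the sum of the gaps played by agent $i$'s $j$-th copy of $\mathcal B$. These variables are independent, with mean $r(j)$ and variance at most $jr(j)$. In a regular phase $v$ is optimal, so the remaining part of $X_{ij}$ has expectation at most
$$m_jr(j)/j+n_je^{-m_j\gamma^2/4}=O(1).$$
Bounding the largest deviation among the $M$ agents by the root of the sum of their squared deviations gives
$$\mathbb E\max_i\sum_{j\le J}X_{ij}\le\sum_{j\le J}r(j)+\Big(M\sum_{j\le J}jr(j)\Big)^{1/2}+O(J)\le(c_{\mathcal B}+o(1))J\log J .$$
Finally, $\log T\ge\log L_{J-1}=(1+o(1))MJ\log J$. Lemma 3 and the bound on the switch complete the proof. ∎

*Proof of (ii).* Write $K=2^d$ and identify the arms with $\{0,1\}^d$. Consider the instances in $\mathcal G$ of the form $\mu(x)=\theta_0+\sum_{l=1}^d\theta_lx_l$, and put
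$$c_{\rm lin}(\mu)=\sum_{l\ge1:\ \theta_l\ne0}2/|\theta_l| .$$

*The base algorithm.* Let $\mathcal B$ be CB-QCOM with $M=S=1$ and $\delta=1/2$, modified as follows. The audit tests only the $d$ neighbors of $v$, and it returns all $K$ arms if any neighbor qualifies as a challenger.

If all arms are optimal, then $c_{\mathcal B}=0$. Otherwise let $O$ be the optimal set, $\gamma$ the smallest nonzero $|\theta_l|$ with $l\ge1$, and $w(k)=\Delta_k$. A suboptimal $v$ has a neighbor that is better by at least $\gamma$. Step 1 of §A.2, applied to that neighbor, gives $q_j\le e^{-\ell_j}$, and Step 2 gives $\Gamma<\infty$. The neighbors of an optimal $v$ have gaps $|\theta_l|$, and none qualifies in an accurate phase. Apply Step 3 to each suboptimal neighbor, with $j_0$ large enough that $\varepsilon_j\le\alpha\gamma$ for $j>j_0$, and let $\alpha\to0$. This gives $c_{\mathcal B}\le c_{\rm lin}$.

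*The lower bound.* Suppose a protocol with budget $d$ has the guarantee in (i). Then $\limsup_TR_T/\log T\le(1+\eta)c_{\rm lin}$ on all these instances. Let $p_m$ be the supremum of $\mathbb P_\mu(C\ge m)$ over those with exactly $m$ nonzero coefficients among $\theta_1,\dots,\theta_d$. Then $p_0=1$.

Given a coordinate with $\theta_l=0$, repeat the proof of Lemma 5 with $H=\{x:x_l=1\}$. Both $\mu^-$ and $\mu^+$ remain linear, and $c_{\rm lin}(\mu^-)=c_{\rm lin}(\mu)+2/\Delta$. Apply Lemma 4(a) to $H$ itself in place of its singletons. Every pull in $H$ costs at least $\Delta$, so (6) holds with $b=1$. Hence
$$2p_{m+1}\ge p_m-\frac{\eta}{M-1}.$$

When all $\theta_l$ are nonzero, let $H_l$ be the half-cube with the wrong $l$-th coordinate. The gap of arm $x$ is $\sum_l|\theta_l|\mathbf 1_{H_l}(x)$. Raising $H_l$ by slightly more than $|\theta_l|$ gives a linear instance in $\mathcal G$ whose optimal arm lies in $H_l$. The proof of (8), with these half-cubes in place of single arms, gives $p_d\le\eta/(M-1)$.

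Combining the two bounds yields $1\le(2^{d+1}-1)\eta/(M-1)$. Thus $\eta>(M-1)/(2K)$, a contradiction. ∎
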